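# A CORRECTED MINIMUM PRINCIPLE FOR STATE CONSTRAINED EVOLUTION SYSTEMS WITH ADMISSIBLE CONTROL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontryagin's principle can fail for hyperbolic equations controlled from the boundary when the control set is not convex. We prove a substitute for semilinear systems in Hilbert spaces with any admissible control operator, data of class $C^2$ in the state, and pure state and end point inequality constraints. The Hamiltonian acquires a quadratic term and has to be minimized jointly at several instants. If the dynamics is also smooth in the control, the same multiplier can be chosen to satisfy the second order inequality along a given critical direction obeying suitable tangency conditions. A converse holds when the Hessian of the Lagrangian is a finite sum of delays plus a compact form and the control operator is injective. In that case, for normal problems with a finite control set, the strict principle characterizes strong local minimality with linear growth. The correction is computed for the Sine-Gordon equation in a three-dimensional ball under an energy constraint.

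**Keywords.** boundary control, hyperbolic equation, state constraint, minimum principle, second order necessary conditions

## 1. Introduction

Vibrating structures, transmission lines and transport networks are usually driven through their boundary, often by devices having only a few settings. Optimizing them leads to hyperbolic control problems with an unbounded control operator, a nonconvex control set and bounds on the state. This paper is about optimality conditions for such problems.

The minimum principle is classical for distributed controls [3, 6] and for boundary controls of parabolic equations [2]. Frankowska, Marchini and Mazzola [5] obtained it together with a second order inequality, under pure state and end point constraints, for any strongly continuous semigroup and any closed bounded control set; see also [4]. Their theory includes hyperbolic equations and needs no structure of the optimal control, but its control operator is bounded. This restriction cannot simply be lifted, because the minimum principle is false for hyperbolic boundary control, as Wolfersdorf observed [13].

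Two things go wrong. A needle variation of length $\varepsilon$ at the boundary emits a wave of norm $\sqrt\varepsilon$, so second derivatives of the data contribute at first order. Moreover, waves emitted at different times can meet after a reflection, so the effects of several needles do not add up.

To be specific, let $X,Z$ be separable real Hilbert spaces and $I=[0,1]$. We consider the system

$$\dot x(t)=\mathbb Ax(t)+\mathbb Bf(t,x(t),u(t)),\qquad x(0)=x_0,\qquad u(t)\in U, \tag{1.1}$$

the constraints

$$g_i(x(1))\le0\quad(1\le i\le n_g),\qquad \varphi_j(x(t))\le0\quad(t\in I,\ 1\le j\le n_\varphi), \tag{1.2}$$

and the problem

$$\text{minimize } g_0(x(1))\ \text{ subject to (1.1), (1.2).} \tag{1.3}$$

Here $\mathbb A$ generates a strongly continuous semigroup $S$ on $X$, the map $f$ takes values in $Z$, and $\mathbb B$ is an admissible, possibly unbounded, control operator. Distributed terms are included by letting $\mathbb B$ be bounded on a factor of $Z$.

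Our main result, Theorem 3.1, provides at every strong local minimizer $(\bar x,\bar u)$ a multiplier such that, for a.e. $t$ and all $u\in U$,

$$\mathcal H(t,\bar x(t),u)-\mathcal H(t,\bar x(t),\bar u(t))+\tfrac12\langle\Pi(t)\Delta(t,u),\Delta(t,u)\rangle\ge0 . \tag{1.4}$$

In this formula $\mathcal H$ is the usual Hamiltonian, $\Delta(t,u)=f(t,\bar x(t),u)-f(t,\bar x(t),\bar u(t))$, and $\Pi$ is a small scale limit of the Hessian of the Lagrangian. Inequality (1.4) is the first of a family of inequalities, all valid for one multiplier, which couple any finite number of instants. The others do not follow from (1.4), see Example 4.1.

Theorem 3.2 adds the second order inequality of [5], with the same multiplier, under similar restrictions on the critical direction. Theorem 3.7 and Corollary 3.8 give a converse when the multiplier is normal, the Hessian is of delay type, and $\mathbb B$ is injective on the increments $\Delta$.

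The main difficulty comes from the pure state constraints. The trajectories of (1.1) need not be equicontinuous, and a variation has to be controlled at every instant. We scatter many trains of needles at random. A concentration inequality shows that, for some outcome, the interference between different trains is negligible at all times simultaneously. This restores the convexity needed for a separation argument.

Among earlier results, the closest is the variational condition of Arguchintsev and Poplevko [1] for semilinear hyperbolic systems. It replaces the minimum condition by an auxiliary problem along characteristics. State constrained Dirichlet control of the wave equation is treated under convexity assumptions in [7]. The form of (1.4) is that of Peng's stochastic principle [8], where needles also have an effect of size $\sqrt\varepsilon$. A related high frequency limit corrects the Riccati equation of regular linear systems [10, 12]. Our construction is a random version of the diffuse variations in [6], and the final separation follows the scheme of [5]. We know of no earlier result covering arbitrary admissible operators, nonconvex control sets and pure state constraints together.

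As in [5], we need two Fréchet derivatives in the state space, which excludes general superposition operators on $L^2$. Equality constraints are not considered, and the multiplier may be abnormal.

Section 2 fixes the setting. The results are stated and proved in section 3 and applied to two PDEs in section 4. Two technical proofs are given in the appendix.

## 2. Preliminaries

### 2.1. Notation

- $L^2=L^2(I,Z)$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote norms in time, also for operator-valued functions, and $\mu$ is the Lebesgue measure.
- For a symmetric bilinear form $Q$ we write $Q(z)=Q(z,z)$.
- $\sigma_\delta$ is the delay: $(\sigma_\delta z)(t)=z(t-\delta)$ for $t\ge\delta$, and $0$ for $t<\delta$.
- $U$ is a nonempty subset of a separable Banach space $Y$. A control is a measurable map $I\to U$.
- $T^{\flat(2)}_U(u,v)$ is the set of $w\in Y$ such that $\operatorname{dist}(u+hv+h^2w,U)=o(h^2)$ as $h\to0^+$.

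Let $X_{-1}$ be the extrapolation space of $\mathbb A$. For a bounded operator $\mathbb B:Z\to X_{-1}$ put

$$(\Phi z)(t)=\int_0^tS(t-s)\mathbb Bz(s)\,ds .$$

One calls $\mathbb B$ *admissible* if $\Phi_1z:=(\Phi z)(1)\in X$ for all $z\in L^2$, see [11, Chapter 4]. Then $\Phi_1:L^2\to X$ is bounded by the closed graph theorem, and

$$(\Phi z)(t)=\Phi_1\sigma_{1-t}z,\qquad \Phi\sigma_\delta=\sigma_\delta\Phi,\qquad \|(\Phi z)(t)\|^2\le C\int_0^t\|z(s)\|^2ds. \tag{2.1}$$

In particular $\Phi$ maps $L^2$ into $\mathcal C(I,X)$.

A solution of (1.1) is a function $x\in\mathcal C(I,X)$ with $x=S(\cdot)x_0+\Phi f(\cdot,x,u)$. The pair $(x,u)$ is *feasible* if (1.2) also holds. A feasible pair $(\bar x,\bar u)$ is a *strong local minimizer* if it minimizes the cost among the feasible pairs with $\|x-\bar x\|_\infty$ small.

We shall often use the following elementary fact:

$$\text{if }\mathcal C\subset L^2\text{ is compact, then }\ \sup_{q\in\mathcal C}\|q1_E\|_2\to0\ \text{ as }\mu(E)\to0. \tag{2.2}$$

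### 2.2. Assumptions

Throughout the paper we assume the following conditions (H):

(i) $\mathbb B$ is admissible;

(ii) $f:I\times X\times U\to Z$ is twice Fréchet differentiable in $x$, and $f,f_x,f_{xx}$ are, for their respective norms, Bochner measurable in $t$ and continuous in $(x,u)$;

(iii) for every ball $B\subset X$, these three maps are bounded on $I\times B\times U$, and $f_{xx}(t,\cdot,u)$ is uniformly continuous on $B$, uniformly in $(t,u)$;

(iv) all $g_i$ and $\varphi_j$ are twice continuously Fréchet differentiable.

Only for the second order inequality we also need:

(H′) $U$ is bounded, and $f$ is defined on $I\times X\times Y$, measurable in $t$ and of class $C^2$ in $(x,u)$, with first and second derivatives bounded on bounded sets.

### 2.3. Variations of mild solutions

Fix a feasible pair $(\bar x,\bar u)$, write $[t]=(t,\bar x(t),\bar u(t))$ and $F=f_x[\cdot]$. For a control $u$ set

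$$z^u(t)=\Delta(t,u(t)),\qquad F^u(t)=f_x(t,\bar x(t),u(t))-F(t).$$

By (2.1) and Picard iteration, the linearized equation $y=\Phi(z+Fy)$ has a unique solution $y=\mathcal Yz$, and $\mathcal Y:L^2\to\mathcal C(I,X)$ is bounded. It satisfies

$$\mathcal Yz=\Phi z+\mathcal Y(F\Phi z). \tag{2.3}$$

We index the cost and the constraints by the compact space

$$\mathcal A=\{0,\dots,n_g\}\sqcup\big(\{1,\dots,n_\varphi\}\times I\big).$$

For $\alpha=i$, let $t_\alpha=1$ and $\phi_\alpha=g_i$, except that $\phi_0=g_0-g_0(\bar x(1))$. For $\alpha=(j,t)$, let $t_\alpha=t$, $\phi_\alpha=\varphi_j$ and $\alpha+\delta=(j,t+\delta)$. Then $a_\alpha:=\phi_\alpha(\bar x(t_\alpha))\le0$.

Define $q_\alpha\in L^2$ and uniformly bounded symmetric forms $Q_\alpha$ on $L^2$ by

$$\langle q_\alpha,z\rangle=\langle\nabla\phi_\alpha(\bar x(t_\alpha)),y(t_\alpha)\rangle,\qquad Q_\alpha(z)=\phi_\alpha''(\bar x(t_\alpha))\big(y(t_\alpha),y(t_\alpha)\big)+\big\langle q_\alpha,f_{xx}[\cdot](y,y)\big\rangle,$$

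where $y=\mathcal Yz$. The next two lemmas are proved in the appendix.

**Lemma 2.1.** *(a) The maps $\alpha\mapsto q_\alpha$ and, for fixed $z\in L^2$, $\alpha\mapsto Q_\alpha(z,\cdot)$ are continuous from $\mathcal A$ to $L^2$.*

*(b) There is a function $\omega$ with $\omega(0^+)=0$ such that, for $\alpha=(j,t)$, $0\le\delta\le1-t$ and $z\in L^2$,*

$$|Q_{\alpha+\delta}(\sigma_\delta z)-Q_\alpha(z)|\le\omega(\delta)\|z\|_2^2 .$$

**Lemma 2.2.** *Let $u_h\to\bar u$ in measure as $h\to0^+$, possibly along a sequence, with $\|z^{u_h}\|_2+\|F^{u_h}\|_2=O(h)$. For small $h$, (1.1) has a unique solution $x_h$ with control $u_h$. It satisfies $\|x_h-\bar x\|_\infty=O(h)$ and, uniformly in $\alpha$,*

$$\phi_\alpha(x_h(t_\alpha))=a_\alpha+\langle q_\alpha,z^{u_h}\rangle+\tfrac12Q_\alpha(z^{u_h})+\langle q_\alpha,F^{u_h}\mathcal Yz^{u_h}\rangle+o(h^2).$$

## 3. Main results

A *multiplier* is a Borel probability measure $\nu$ on $\mathcal A$ supported in $\{a=0\}$. It consists of numbers $\lambda_i=\nu(\{i\})$ and positive measures $\psi_j$ on $I$, not all zero, satisfying complementary slackness. We associate to it

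$$q=\int q_\alpha\,d\nu,\qquad \mathcal H(t,x,u)=\langle q(t),f(t,x,u)\rangle,\qquad \mathcal Q=\int Q_\alpha\,d\nu .$$

For bounded $\mathbb B$ one has $q=\mathbb B^*p$, where $p$ is the usual adjoint state. The form $\mathcal Q$ is the Hessian of the Lagrangian with respect to the state: for $y=\mathcal Yz$,

$$\mathcal Q(z)=\sum_i\lambda_ig_i''(\bar x(1))(y(1),y(1))+\sum_j\int_I\varphi_j''(\bar x)(y,y)\,d\psi_j+\int_I\mathcal H_{xx}[t](y,y)\,dt .$$

A *train* of $m$ needles is a sequence $(\varepsilon_n,\tau^n)$ such that

$$\varepsilon_n\to0^+,\qquad \tau^n\to\tau\in[0,1)^m,\qquad \tau^n_1=0,\qquad \tau^n_{i+1}\ge\tau^n_i+\varepsilon_n .$$

It is *constant* if $\tau^n=\tau$ for all $n$. Put $J=[0,1-\tau_m]$ and, for $s\ge0$ and $\mathbf z\in Z^m$,

$$I_{n,i}(s)=[s+\tau_i^n,\,s+\tau_i^n+\varepsilon_n)\cap I,\qquad \mathcal N_n(s)\mathbf z=\sum_{i=1}^mz_i1_{I_{n,i}(s)} .$$

Define self-adjoint operators $\Pi_n(s)$ on $Z^m$ by

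$$\langle\Pi_n(s)\mathbf z,\mathbf z\rangle=\varepsilon_n^{-1}\mathcal Q(\mathcal N_n(s)\mathbf z).$$

Their norms do not exceed $\|\mathcal Q\|$. Apply weak-star compactness in $L^\infty(J)$ to their matrix entries in an orthonormal basis. This gives a subsequence and a bounded, weakly measurable field $\Pi$ of self-adjoint operators such that

$$\int_J\langle\Pi_n\mathbf e,\mathbf e\rangle\,ds\to\int_J\langle\Pi\mathbf e,\mathbf e\rangle\,ds\qquad\text{for all }\mathbf e\in L^2(J,Z^m). \tag{3.1}$$

We call every such $\Pi$ a *residue* of $\mathcal Q$ along the train.

**Theorem 3.1.** *Assume (H) and let $(\bar x,\bar u)$ be a strong local minimizer of (1.3). There is a multiplier with the following property. For every train and every residue $\Pi$ along it, for a.e. $s\in J$ and all $(u_1,\dots,u_m)\in U^m$,*

$$\sum_{i=1}^m\Big(\mathcal H(t_i,\bar x(t_i),u_i)-\mathcal H[t_i]\Big)+\tfrac12\langle\Pi(s)\boldsymbol\Delta,\boldsymbol\Delta\rangle\ge0, \tag{3.2}$$

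*where $t_i=s+\tau_i$ and $\boldsymbol\Delta=(\Delta(t_i,u_i))_{i=1}^m$.*

For $m=1$ this is (1.4).

Under (H′), let $\bar v\in L^\infty(I,Y)$ and $\bar y=\mathcal Y(f_u[\cdot]\bar v)$. Put $b_\alpha=\langle\nabla\phi_\alpha(\bar x(t_\alpha)),\bar y(t_\alpha)\rangle$. Following [5], we require that

$$b_0=0,\qquad b\le0\ \text{ on a neighborhood of }\{a=0\}\text{ in }\mathcal A, \tag{3.3}$$

and that, for some $\beta\in L^2(I,\mathbb R)$ and all small $h>0$,

$$\operatorname{dist}(\bar u(t)+h\bar v(t),U)\le\beta(t)h^2\quad\text{a.e.} \tag{3.4}$$

Let $\mathcal W$ be the set of $w\in L^2(I,Y)$ with $w(t)\in T_U^{\flat(2)}(\bar u(t),\bar v(t))$ a.e.

**Theorem 3.2.** *Assume in addition (H′), (3.3), (3.4) and $\mathcal W\ne\emptyset$. The multiplier of Theorem 3.1 can be chosen so that, for all $w\in\mathcal W$,*

$$\tfrac12\mathcal Q(f_u[\cdot]\bar v)+\int_I\Big(\mathcal H_{xu}[t](\bar y,\bar v)+\tfrac12\mathcal H_{uu}[t](\bar v,\bar v)+\mathcal H_u[t]w\Big)dt\ge0 . \tag{3.5}$$

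**Remark 3.3.** If $\mathbb B$ is bounded, or if $S(r)$ is compact for all $r>0$, then (1.4) is the classical minimum principle. Indeed, let $e_\varepsilon=\varepsilon^{-1/2}z1_{[s,s+\varepsilon)}$ with $s<1$. The vectors

$$(\Phi e_\varepsilon)(s+\varepsilon)=\Phi_1(\varepsilon^{-1/2}z1_{[1-\varepsilon,1]})$$

tend weakly to zero, and strongly if $\mathbb B$ is bounded. In both cases $(\Phi e_\varepsilon)(t)\to0$ boundedly for every $t$. By (2.3) the same is true of $\mathcal Ye_\varepsilon$, so $\mathcal Q(e_\varepsilon)\to0$ and $\Pi=0$. For $\mathbb B=\mathrm{Id}$ we thus recover the two conditions of [5, Theorem 3.1], in Hilbert spaces and under our stronger regularity assumptions.

The proof has three steps. Lemma 3.4 shows that the effect of a train, averaged over its starting time, is compact in $\mathcal C(\mathcal A)$. Proposition 3.5 realizes any sum of such effects by a control. A separation argument then gives both theorems.

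### 3.1. The mean effect of a train

Fix a train, values $u_1,\dots,u_m\in U$ and a bounded measurable weight $\rho\ge0$ on $\mathbb R$ vanishing outside $J$. Let $D_i=\Delta(\cdot,u_i)$, extended by zero outside $I$, and $z_{n,s}=\sum_iD_i1_{I_{n,i}(s)}$. Since the $D_i$ are bounded,

$$\|z_{n,s}\|_2^2\le C\varepsilon_n,\qquad\|z_{n,s}-z_{n,s'}\|_2^2\le C|s-s'|. \tag{3.6}$$

Define

$$\bar z_n=\frac1{\varepsilon_n}\int_J\rho(s)z_{n,s}\,ds,\qquad \zeta_n(\alpha)=\langle q_\alpha,\bar z_n\rangle+\frac1{2\varepsilon_n}\int_J\rho(s)Q_\alpha(z_{n,s})\,ds .$$

**Lemma 3.4.** *Let $\mathbf e(s)=\sqrt{\rho(s)}\,(D_i(s+\tau_i))_{i=1}^m$ and $\kappa_n(\alpha)=\varepsilon_n^{-1}\int_0^\infty Q_\alpha(\mathcal N_n(s)\mathbf e(s))\,ds$. Uniformly in $\alpha$,*

$$\zeta_n(\alpha)=\int_J\rho(s)\sum_i\langle q_\alpha(s+\tau_i),D_i(s+\tau_i)\rangle\,ds+\tfrac12\kappa_n(\alpha)+o(1). \tag{3.7}$$

*Every subsequence of $(\zeta_n)$ has a further subsequence converging uniformly to a continuous function.*

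*Proof.* Translations are continuous in $L^2(\mathbb R)$. Hence $\bar z_n\to\sum_i\rho(\cdot-\tau_i)D_i$ in $L^2$, and

$$\frac1{\varepsilon_n}\int_J\|\sqrt{\rho(s)}\,z_{n,s}-\mathcal N_n(s)\mathbf e(s)\|_2^2\,ds\le C\sum_i\sup_{0\le r\le\varepsilon_n}\|D_i(\cdot+\tau_i^n+r)-D_i(\cdot+\tau_i)\|^2_{L^2(\mathbb R)}\to0 .$$

This gives (3.7).

In the integral defining $\kappa_n(\alpha+\delta)$, replace $\mathbf e(s)$ by $\mathbf e(s-\delta)$. The error is at most $C\|\mathbf e-\mathbf e(\cdot-\delta)\|_{L^2(\mathbb R)}$. Since $\mathcal N_n(s+\delta)=\sigma_\delta\mathcal N_n(s)$, the new integral is

$$\varepsilon_n^{-1}\int_0^\infty Q_{\alpha+\delta}(\sigma_\delta\mathcal N_n(s)\mathbf e(s))\,ds .$$

By Lemma 2.1(b) it differs from $\kappa_n(\alpha)$ by at most $C\omega(\delta)$. So $(\kappa_n)$ is bounded and equicontinuous. The first term in (3.7) is continuous by Lemma 2.1(a), and the Arzelà–Ascoli theorem applies. □

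Let $\mathcal Z\subset\mathcal C(\mathcal A)$ be the set of finite sums of uniform cluster points of sequences $(\zeta_n)$, over all trains, values and weights. It is a convex cone containing $0$.

### 3.2. Superposition of trains

**Proposition 3.5.** *Let $\zeta\in\mathcal Z$. For all small $\theta>0$ there are a measurable set $E_\theta$ with $\mu(E_\theta)=O(\theta)$ and a control $u^\theta$, equal to $\bar u$ outside $E_\theta$, such that $z^\theta:=z^{u^\theta}$ satisfies*

$$\sup_\alpha\big|\langle q_\alpha,z^\theta\rangle+\tfrac12Q_\alpha(z^\theta)-\theta\zeta(\alpha)\big|=o(\theta).$$

We use the Hanson–Wright inequality [9, Theorem 1.1]. If $\eta$ is a random vector with independent centered entries bounded by $1$, then for every matrix $M$ and every $\gamma>0$,

$$\mathbb P\big(|\eta^TM\eta-\mathbb E\,\eta^TM\eta|>\gamma\big)\le2\exp\Big(-c\min\Big\{\frac{\gamma^2}{\|M\|_{HS}^2},\frac\gamma{\|M\|}\Big\}\Big), \tag{3.8}$$

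where $c>0$ is an absolute constant.

*Proof.* Constants $C$ and symbols $O(\cdot)$ are uniform in $\theta,n,\alpha$. Constants $C_\theta$ may depend on $\theta$.

*Step 1: random copies of one train.* Consider one sequence $(\zeta_n)$ and write $\varepsilon=\varepsilon_n$. For $0\le k<K=\lceil1/(\theta\varepsilon)\rceil$ put

$$s_k=k\theta\varepsilon,\qquad z_k=z_{n,s_k},\qquad E_k=\bigcup_iI_{n,i}(s_k),\qquad p_k=\frac\theta\varepsilon\int_{s_k}^{s_k+\theta\varepsilon}\rho\le C\theta^2 .$$

Let $\chi_k$ be independent Bernoulli variables with means $p_k$, and set

$$V=\sum_k\chi_kz_k,\qquad\bar V=\mathbb EV,\qquad\tilde V=V-\bar V .$$

Each $t$ belongs to at most $2m/\theta$ of the sets $E_k$. Therefore

$$\sum_kp_k1_{E_k}\le C\theta,\qquad\|\bar V\|_\infty\le C\theta,\qquad\mathbb E\|\tilde V\|_2^2\le C\theta,\qquad\|\tilde V\|_\infty\le C_\theta, \tag{3.9}$$

and, by the Cauchy–Schwarz inequality, for all real $\xi_k$,

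$$\Big\|\sum_k\xi_kz_k\Big\|_2^2\le C_\theta\,\varepsilon\sum_k\xi_k^2 . \tag{3.10}$$

For fixed $t$, the function $s\mapsto z_{n,s}(t)$ is constant on all but at most $2m$ of the cells $[s_k,s_k+\theta\varepsilon)$. Hence $\|\bar V-\theta\bar z_n\|_\infty\le C\theta^2$. By (3.6), $|Q_\alpha(z_k)-Q_\alpha(z_{n,s})|\le C\varepsilon\sqrt\theta$ on the $k$-th cell. Since $\mathbb EQ_\alpha(\tilde V)=\sum_kp_k(1-p_k)Q_\alpha(z_k)$, we obtain

$$\langle q_\alpha,\bar V\rangle+\tfrac12\mathbb EQ_\alpha(\tilde V)=\theta\zeta_n(\alpha)+O(\theta^{3/2}). \tag{3.11}$$

*Step 2: concentration.* Fix $\theta$ and a compact set $\mathcal C\subset L^2$. We claim that, as $n\to\infty$,

$$\sup_{e\in\mathcal C}|\langle e,\tilde V\rangle|\to0\quad\text{and}\quad\sup_\alpha|Q_\alpha(\tilde V)-\mathbb EQ_\alpha(\tilde V)|\to0\qquad\text{in probability.} \tag{3.12}$$

The dual form of (3.10) gives $\mathbb E\langle e,\tilde V\rangle^2\le\sum_k\langle e,z_k\rangle^2\le C_\theta\varepsilon\|e\|_2^2$. As $\|\tilde V\|_2\le C_\theta$, the first limit follows by covering $\mathcal C$ with finitely many small balls.

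By (3.10), the $K\times K$ matrix $M=(Q_\alpha(z_k,z_{k'}))$ satisfies

$$\|M\|\le C_\theta\varepsilon,\qquad\|M\|_{HS}^2\le K\|M\|^2\le C_\theta\varepsilon .$$

For each $\alpha$, (3.8) then bounds the probability that $|Q_\alpha(\tilde V)-\mathbb EQ_\alpha(\tilde V)|>\gamma$ by $2e^{-c(\theta,\gamma)/\varepsilon}$. This proves the second limit with the supremum restricted to the $O(\varepsilon^{-2})$ indices $0,\dots,n_g$ and $(j,t)$ with $t\in\varepsilon^2\mathbb Z$.

To reach the other indices, write $\tilde V=\sum_id_iD_i$, where

$$d_i=\sum_k(\chi_k-p_k)1_{[s_k+\tau_i^n,\,s_k+\tau_i^n+\varepsilon)} .$$

We have $|d_i|\le2/\theta$ and $\|d_i-d_i(\cdot-\delta)\|_{L^1(\mathbb R)}\le2K\delta$. For $0\le\delta\le\varepsilon^2$, Lemma 2.1(b) gives

$$\begin{aligned}|Q_{\alpha+\delta}(\tilde V)-Q_\alpha(\tilde V)|&\le C_\theta\big(\omega(\delta)+\|\tilde V-\sigma_\delta\tilde V\|_2\big)\\&\le C_\theta\Big(\omega(\delta)+\sqrt\varepsilon+\sum_i\|D_i-\sigma_\delta D_i\|_2\Big).\end{aligned}$$

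This bound is deterministic and tends to zero. It also applies to the expectations, and (3.12) follows.

*Step 3: several trains.* Write $\zeta=\zeta^1+\dots+\zeta^{r_0}$. After passing to subsequences, $\zeta^r=\lim_n\zeta^r_n$. For each $r$ construct $V^r$ as in Step 1, with an index $n_r$ and with all Bernoulli variables independent. For fixed $\theta$, choose $n_1,n_2,\dots$ successively so large that $\|\zeta^r_{n_r}-\zeta^r\|_\infty\le\theta$ and that, with probability at least $1/2$,

$$|\langle q_\alpha,\tilde V^r\rangle|+|Q_\alpha(\tilde V^r)-\mathbb EQ_\alpha(\tilde V^r)|+\sum_{r'<r}|Q_\alpha(\tilde V^{r'},\tilde V^r)|\le\theta^2\quad\text{for all }\alpha,r. \tag{3.13}$$

This is possible by (3.12). Indeed, once $n_{r'}$ is chosen, $\tilde V^{r'}$ takes finitely many values. By Lemma 2.1(a), all the functionals $Q_\alpha(\tilde V^{r'},\cdot)$ then lie in one compact set.

Let $N(t)=\sum_{r,k}\chi^r_k1_{E^r_k}(t)$ count the selected needles covering $t$. By (3.9) and independence, $\mathbb EN(t)\le C\theta$ and $\mathbb E[N(t)(N(t)-1)]\le C\theta^2$. By Markov's inequality, with probability at least $3/4$,

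$$\int_IN+\sum_r\|\tilde V^r\|_2^2\le C\theta,\qquad\int_IN(N-1)\le C\theta^2 . \tag{3.14}$$

Fix an outcome satisfying (3.13) and (3.14), and let $W=\sum_rV^r$. In the expansion of $Q_\alpha(W)$, every term containing some $\bar V^r$ is $O(\theta^{3/2})$. Thus (3.11) and (3.13) yield

$$\langle q_\alpha,W\rangle+\tfrac12Q_\alpha(W)=\theta\zeta(\alpha)+O(\theta^{3/2}). \tag{3.15}$$

*Step 4: removing overlaps.* Let $E_\theta=\{N=1\}$. On $E_\theta$, let $u^\theta(t)$ be the value attached to the only selected needle covering $t$. Elsewhere let $u^\theta=\bar u$. Then $z^\theta=W1_{E_\theta}$.

The difference $W-z^\theta$ vanishes outside $\{N\ge2\}$, a set of measure $O(\theta^2)$. On that set $\|W\|^2\le CN^2\le2CN(N-1)$, so $\|W-z^\theta\|_2\le C\theta$. Replacing $W$ by $z^\theta$ in (3.15) changes the quadratic term by $O(\theta^{3/2})$ and, by (2.2), the linear term by $o(\theta)$. □

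### 3.3. Proof of the minimum principle

We prove Theorems 3.1 and 3.2 together. For Theorem 3.1 alone, take $u_h=\bar u$ below and set $z^1,z^2,F^1,b,c^w$ equal to zero; (H′) is then not used.

Let $w\in\mathcal W$. Using a dense sequence in $U$, choose a control $u_h$ whose distance to $\bar u+h\bar v+h^2w$ exceeds the distance of this point to $U$ by at most $h^3$. Then $u_h=\bar u+h\bar v+h^2w_h$, where $w_h\to w$ a.e. and $\|w_h\|\le2\|w\|+\beta+1$. By dominated convergence, in the norm $\|\cdot\|_2$,

$$z^{u_h}=hz^1+h^2z^2+o(h^2),\qquad F^{u_h}=hF^1+o(h),$$

where

$$z^1=f_u[\cdot]\bar v,\qquad z^2=f_u[\cdot]w+\tfrac12f_{uu}[\cdot](\bar v,\bar v),\qquad F^1=f_{xu}[\cdot](\cdot,\bar v).$$

The function

$$c^w_\alpha=\langle q_\alpha,z^2+F^1\bar y\rangle+\tfrac12Q_\alpha(z^1)$$

is continuous on $\mathcal A$. The set $\mathcal A_0=\{a=0,\ b=0\}$ is compact and contains the index $0$.

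**Lemma 3.6.** *There are no $w\in\mathcal W$ and $\zeta\in\mathcal Z$ with $c^w+\zeta<0$ on $\mathcal A_0$.*

*Proof.* Suppose there are. Apply Proposition 3.5 with $\theta=h^2$. Let $\hat u=u^\theta$ on $E=E_\theta$ and $\hat u=u_h$ elsewhere. Then

$$z^{\hat u}=z^\theta+z^{u_h}-1_Ez^{u_h},\qquad\|z^\theta\|_2=O(h),\qquad\|1_Ez^{u_h}\|_2=O(h^2),$$

the last bound because $z^1$ is bounded. Also $F^{\hat u}-F^{u_h}$ is bounded and vanishes outside $E$. So Lemma 2.2 applies to $\hat u$.

Use (2.2) for the compact families $\{q_\alpha\}$, $\{Q_\alpha(z^1,\cdot)\}$ and $\{(F^1\mathcal Y)^*q_\alpha\}$. It shows that each of

$$\langle q_\alpha,1_Ez^{u_h}\rangle,\quad\langle q_\alpha,(F^{\hat u}-F^{u_h})\mathcal Yz^{\hat u}\rangle,\quad hQ_\alpha(z^1,z^\theta),\quad h\langle q_\alpha,F^1\mathcal Yz^\theta\rangle$$

is $o(h^2)$, uniformly in $\alpha$. Hence the trajectory $\hat x$ of $\hat u$ satisfies

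$$\phi_\alpha(\hat x(t_\alpha))=a_\alpha+hb_\alpha+h^2\big(c^w_\alpha+\zeta(\alpha)\big)+o(h^2).$$

By (3.3), $\mathcal A_0$ has an open neighborhood on which $b\le0$ and $c^w+\zeta$ is bounded above by a negative constant. On its compact complement $\min(a,b)<0$, so there $a+hb\le-\gamma h$ for some $\gamma>0$ and all small $h$. Thus $\phi_\alpha(\hat x(t_\alpha))<0$ for all $\alpha$ when $h$ is small. The pair $(\hat x,\hat u)$ is then feasible and has a smaller cost, while $\hat x\to\bar x$ uniformly. This is a contradiction. □

The closure of $\{c^w:w\in\mathcal W\}$ is convex. Indeed, let $w_1,w_2\in\mathcal W$ and $\lambda\in(0,1)$, and choose sets $A_n$ with $1_{A_n}\to\lambda$ weakly-star. The functions $w^n=w_11_{A_n}+w_21_{I\setminus A_n}$ belong to $\mathcal W$. Since $\{q_\alpha\}$ is compact, $c^{w^n}\to\lambda c^{w_1}+(1-\lambda)c^{w_2}$ uniformly.

So the closure in $\mathcal C(\mathcal A_0)$ of the set of all $c^w+\zeta$ is convex. By Lemma 3.6 it does not meet the open cone of negative functions. The separation theorem gives a probability measure $\nu$ on $\mathcal A_0$ with $\int(c^w+\zeta)\,d\nu\ge0$ for all $w$ and $\zeta$. As $\mathcal Z$ is a cone,

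$$\int c^w\,d\nu\ge0\quad(w\in\mathcal W),\qquad\int\zeta\,d\nu\ge0\quad(\zeta\in\mathcal Z).$$

The first inequality is (3.5).

Now fix a train, a residue $\Pi$, values $u_i$ and a weight $\rho$. Pass to a subsequence along which (3.1) holds and $\zeta_n$ converges uniformly. We have $\int\kappa_n\,d\nu=\int_J\langle\Pi_n\mathbf e,\mathbf e\rangle\,ds$. By (3.7), the second inequality says that the left side of (3.2) has a nonnegative integral against $\rho$.

Since $\rho$ is arbitrary, (3.2) holds for a.e. $s$. One null set serves for a countable dense subset of $U^m$, and hence for all of $U^m$ by continuity. Both theorems are proved. □

### 3.4. Sufficiency

Let $Z_0$ be the closed span of all increments $\Delta(t,u)$. We say that $\mathcal Q$ is of *delay type* if, on $L^2(I,Z_0)$,

$$\mathcal Q(z)=\mathcal Q_0(z)+\langle\mathcal Kz,z\rangle,\qquad\mathcal Q_0(z)=\sum_{r\in T}\int_I\langle M_r(t)z(t),z(t+r)\rangle\,dt .$$

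Here $T\subset[0,1)$ is finite, the $M_r$ are bounded measurable operator fields, $\mathcal K$ is compact, and $z$ is extended by zero.

The functions $\varepsilon_n^{-1/2}\mathcal N_n(s)\mathbf z$ tend weakly to zero, so $\mathcal K$ does not contribute to residues. By Lebesgue's differentiation theorem, every residue along a constant train satisfies

$$\langle\Pi(s)\mathbf z,\mathbf z\rangle=\sum_{i,j:\ \tau_j-\tau_i\in T}\langle M_{\tau_j-\tau_i}(s+\tau_i)z_i,z_j\rangle,\qquad\mathbf z\in Z_0^m. \tag{3.16}$$

We say that (3.2) holds *with margin* $c\ge0$ if, for all constant trains, it holds with right side $c\,\#\{i:u_i\ne\bar u(t_i)\}$. Put $d(u)=\mu\{u\ne\bar u\}$.

**Theorem 3.7.** *Assume (H), let $(\bar x,\bar u)$ be feasible, and let $\mathbb B$ be injective on $Z_0$. Suppose that, for a multiplier with $\lambda_0>0$, the form $\mathcal Q$ is of delay type and (3.2) holds with margin $c\ge0$. Then, for every $\delta>0$, all feasible pairs with $\|x-\bar x\|_\infty$ small enough satisfy*

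$$\lambda_0\big(g_0(x(1))-g_0(\bar x(1))\big)\ge(c-\delta)\,d(u).$$

For $c=0$, the pair becomes a strong local minimizer as soon as any positive multiple of $d(u)$ is added to the cost. In this sense (3.2) misses no first order condition for these problems.

*Proof.* We first show that, for every control $u$ and $z=z^u$,

$$\langle q,z\rangle+\tfrac12\mathcal Q_0(z)\ge c\,d(u). \tag{3.17}$$

We use Følner's averaging argument. Let $\Lambda\subset\mathbb R$ be finite. For $s\in\mathbb R$, the points of $(s+\Lambda)\cap(0,1)$, if any, are the instants of a constant train, and only finitely many delay vectors occur. For a.e. $s$ we may therefore apply the hypothesis to the values of $u$ at these points. Insert (3.16), integrate over $s\in\mathbb R$ and divide by $\#\Lambda$. The result is

$$\langle q,z\rangle+\frac12\sum_{r\in T}\frac{\#(\Lambda\cap(\Lambda-r))}{\#\Lambda}\int_I\langle M_r(t)z(t),z(t+r)\rangle\,dt\ge c\,d(u).$$

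The group generated by $T$ is free abelian of finite rank. Taking for $\Lambda$ larger and larger cubes in it makes all the quotients tend to $1$. This proves (3.17).

Suppose that feasible pairs $(x_n,u_n)$ violate the conclusion and that $x_n\to\bar x$ uniformly. By uniqueness of solutions, $d_n=d(u_n)>0$. Put $z_n=z^{u_n}$ and $L_n=\int\phi_\alpha(x_n(t_\alpha))\,d\nu$. Feasibility gives $L_n<(c-\delta)d_n$. To contradict (3.17), it suffices to show along a subsequence that

$$L_n=\langle q,z_n\rangle+\tfrac12\mathcal Q_0(z_n)+o(d_n). \tag{3.18}$$

If $d_n\to0$, apply Lemma 2.2 with $h=\sqrt{d_n}$. The term containing $F^{u_n}$ is $o(d_n)$ by (2.2). So is $\langle\mathcal Kz_n,z_n\rangle$, because $z_n/\sqrt{d_n}\rightharpoonup0$. This gives (3.18).

Otherwise we may assume $\inf d_n>0$. We have $x_n-\bar x=\mathcal Y(z_n+e_n)$ with $\|e_n\|_2\le C\|x_n-\bar x\|_\infty$. Hence $\mathcal Yz_n\to0$ uniformly, and $L_n$, $\langle q,z_n\rangle$ and $\mathcal Q(z_n)$ all tend to zero.

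Any weak cluster point $z$ of the bounded sequence $(z_n)$ satisfies $\mathcal Yz=0$. Then $\Phi z=0$, so $\mathbb Bz=0$ a.e., and $z=0$ by injectivity. Thus $\langle\mathcal Kz_n,z_n\rangle\to0$, and (3.18) holds again. □

**Corollary 3.8.** *Assume (H), let $U$ be finite, let $(\bar x,\bar u)$ be feasible, and let $\mathbb B$ be injective on $Z_0$. Suppose that every multiplier satisfying the conclusion of Theorem 3.1 has $\lambda_0>0$, and that $\mathcal Q$ is of delay type for every multiplier. The following are equivalent:*

*(a) for some $\gamma>0$, $g_0(x(1))\ge g_0(\bar x(1))+\gamma\,d(u)$ for all feasible pairs with $\|x-\bar x\|_\infty$ small;*

*(b) some multiplier with $\lambda_0>0$ satisfies (3.2) with a positive margin.*

*Proof.* Theorem 3.7 shows that (b) implies (a).

Assume (a). Add the scalar state $\dot x^0=1_{\{u\ne\bar u(t)\}}$, $x^0(0)=0$, and use the cost $g_0-\gamma x^0$. Since $U$ is finite, (H) still holds, and $\bar u$ is a strong local minimizer of the new problem. The form $\mathcal Q$ is unchanged, while $q$ gains the component $-\gamma\lambda_0$. Theorem 3.1 therefore gives (3.2), for all trains, with right side $\gamma\lambda_0\#\{i:u_i\ne\bar u(t_i)\}$. By assumption $\lambda_0>0$. □

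## 4. Applications to boundary control of PDEs

**Example 4.1** (*Transport on a loop*). Consider

$$\partial_tx+\partial_{\mathbf x}x=0\ \text{ for }0<\mathbf x<\tfrac12,\qquad x(t,0)=x(t,\tfrac12)+u(t),\qquad x(0,\cdot)=0,$$

with $X=L^2(0,\frac12)$, $Z=\mathbb R$, $f=u$ and $U=\{0,1\}$. Following characteristics gives $x(1,\frac12-s)=u(s)+u(s+\frac12)$, so $\mathbb B$ is admissible.

Take no constraints and $g_0(x)=\pm\frac12\|x-\gamma\|^2$, where $\gamma$ is a constant. At $\bar u=0$ the only multiplier is $\lambda_0=1$, and

$$q=\mp\gamma,\qquad\mathcal Q(z)=\pm\int_0^{1/2}\big(z(s)+z(s+\tfrac12)\big)^2ds .$$

Condition (3.2) reads $\pm(\frac12\Sigma^2-\gamma\Sigma)\ge0$. Here $\Sigma=u_1$ for one needle, and $\Sigma=u_1+u_2$ for the constant train $(0,\frac12)$.

With the upper sign and $\gamma=\frac14$, the control $\bar u=0$ is the unique global minimizer. It violates the classical minimum principle at every time.

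With the lower sign and $\gamma=\frac34$, both the classical principle and (1.4) hold strictly. The condition with two needles fails, so $\bar u=0$ is not a strong local minimizer.

**Example 4.2** (*The Sine-Gordon equation*). Let $\Omega\subset\mathbb R^3$ be the ball of radius $L$ centered at the origin, with boundary $\Gamma$. We consider a boundary driven counterpart of [5, Example 4.1]:

$$\partial_{tt}\xi-\Delta\xi+\sin\xi=0\ \text{ in }\Omega,\qquad\partial_{\mathbf n}\xi+\partial_t\xi=2u\ \text{ on }\Gamma .$$

The control set is any nonempty bounded $U\subset L^2(\Gamma)$. For $x=(\xi,\partial_t\xi)\in X=H^1(\Omega)\times L^2(\Omega)$, let

$$\mathcal E(x)=\frac12\int_\Omega\big(|\nabla\xi|^2+|\partial_t\xi|^2\big).$$

Given $x_D\in X$ and $R>0$, we minimize $\mathcal E(x(1)-x_D)$ subject to $\mathcal E(x(t))\le R$ on $I$.

Take $Z=L^2(\Gamma)\times L^2(\Omega)$ and $f=(u,-\sin\xi)$. For the linear wave equation with boundary datum $2z^1$ and source $z^2$, the energy identity gives

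$$\frac d{dt}\mathcal E=\int_\Gamma\partial_t\xi\,(2z^1-\partial_t\xi)+\int_\Omega z^2\partial_t\xi\le\|z^1\|^2+\|z^2\|\sqrt{2\mathcal E},$$

so $\mathbb B$ is admissible. The rest of (H) follows from $H^1(\Omega)\subset L^6(\Omega)$. For a multiplier $(\lambda_0,\psi)$, let $q^1$ be the boundary component of $q$, and put

$$\varpi(t)=\lambda_01_{\{t>1-2L\}}+\psi\big((t,t+2L)\cap I\big).$$

**Proposition 4.3.** *At every strong local minimizer there is a multiplier such that, for a.e. $t$,*

$$\langle q^1(t),u-\bar u(t)\rangle+\varpi(t)\,\|u-\bar u(t)\|^2_{L^2(\Gamma)}\ge0\qquad\text{for all }u\in U. \tag{4.1}$$

*Conversely, let $U$ be finite and consist of finite sums of spherical harmonics. Suppose that a feasible pair has a multiplier with $\lambda_0>0$ for which the left side of (4.1) is at least some $c>0$, for a.e. $t$ and all $u\ne\bar u(t)$. Then this pair is a strong local minimizer.*

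Thus the state constraint corrects the Hamiltonian by the mass of its multiplier over the time that a wave needs to cross the ball.

*Proof.* Let $\mathcal P$ be the span of finitely many spherical harmonics, orthonormal in $L^2(\Gamma)$. Let $z_n\rightharpoonup0$ in $L^2(I,\mathcal P)$, extended by zero. We claim that, for every $t$,

$$\mathcal E\big((\Phi z_n)(t)\big)=\int_{t-2L}^t\|z_n(s)\|^2ds+o(1). \tag{4.2}$$

By density we may take $z_n$ smooth and compactly supported in $(0,1)$. Consider a component $k_n(t)\Theta$ of $z_n$, where $\Theta$ has degree $\ell$. Let $K_n$ be the $(\ell+1)$-fold primitive of $k_n$ that vanishes for negative times. With $r=|\mathbf x|$ and $\Theta$ viewed as a function of the direction, set

$$\eta_n=L\,r^\ell\,\Theta\,\Big(\frac1r\partial_r\Big)^\ell\,\frac{K_n(t-L+r)-K_n(t-L-r)}r .$$

The last fraction is a smooth radial solution of the wave equation. Up to the factor $L$, $\eta_n$ is its image under $P(\partial_{\mathbf x})$, where $P=r^\ell\Theta$ is a harmonic polynomial. So $\eta_n$ is a smooth solution, and it vanishes in $\Omega$ for $t\le0$.

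Since $k_n\rightharpoonup0$, the derivatives of $K_n$ up to order $\ell$ tend to zero locally uniformly. Hence, uniformly on $I\times\Gamma$,

$$\begin{aligned}\partial_t\eta_n&=\big(k_n(t)-(-1)^\ell k_n(t-2L)\big)\Theta+o(1),\\ \partial_{\mathbf n}\eta_n&=\big(k_n(t)+(-1)^\ell k_n(t-2L)\big)\Theta+o(1).\end{aligned}$$

Now let $\eta_n$ denote the sum over all components. Its boundary datum is $2z_n+o(1)$, so $(\eta_n,\partial_t\eta_n)-\Phi z_n\to0$ in $\mathcal C(I,X)$ by admissibility. Its energy at time $t$ is $\int_0^t\int_\Gamma\partial_t\eta_n\,\partial_{\mathbf n}\eta_n$. This proves (4.2).

By Rellich's theorem, the first component of $(\Phi z_n)(t)$ tends to zero in $L^4(\Omega)$, boundedly, for every $t$. It follows from (2.3) that $\mathcal Yz_n-\Phi z_n\to0$ uniformly, and that the term of $\mathcal Q(z_n)$ containing $\mathcal H_{xx}$ tends to zero. By (4.2), dominated convergence and Fubini's theorem,

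$$\mathcal Q(z_n)-2\int_I\varpi(s)\|z_n(s)\|^2ds\to0 .$$

A bounded symmetric form that tends to zero along all weakly null sequences is compact, by the spectral theorem. So on $L^2(I,\mathcal P)$ the form $\mathcal Q$ is of delay type, with $T=\{0\}$ and $M_0=2\varpi\,\mathrm{Id}$.

By (3.16) and the density of spherical harmonics, every residue with $m=1$ satisfies $\langle\Pi(t)z,z\rangle=2\varpi(t)\|z\|^2$ for $z\in L^2(\Gamma)$. Theorem 3.1 now gives (4.1).

For the converse, choose $\mathcal P\supset U$. By (4.2), $\mathbb B$ is injective on $\mathcal P$. By (3.16), the left side of (3.2) for a constant train is a sum of expressions of the form (4.1). Theorem 3.7 applies with margin $c$. □

## Appendix

*Proof of Lemma 2.1.* (a) We have $\mathcal Y=\Phi\mathcal R$, where $\mathcal R=\mathrm{Id}+F\mathcal Y$ is bounded on $L^2$. By (2.1),

$$\langle\xi,(\mathcal Yz)(t)\rangle=\langle\mathcal R^*\sigma_{1-t}^*\Phi_1^*\xi,z\rangle .$$

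The left translations $\sigma^*_\delta$ are strongly continuous. So the vector paired with $z$ depends continuously on $(t,\xi)\in I\times X$. This settles $q_\alpha$ and the first term of $Q_\alpha(z,\cdot)$. The second term is a bounded linear function of $q_\alpha$.

(b) By (H), the maps $F$ and $G=f_{xx}[\cdot]$ are bounded and Bochner measurable. Hence $\|\sigma_\delta F-F\|_2+\|\sigma_\delta G-G\|_2\to0$ as $\delta\to0$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $z$ and $\alpha$.

Let $y=\mathcal Yz$. Applying $\sigma_\delta$ to $y=\Phi(z+Fy)$ gives

$$\sigma_\delta y=\mathcal Y\big(\sigma_\delta z+(\sigma_\delta F-F)\sigma_\delta y\big).$$

So $\tilde y=\mathcal Y\sigma_\delta z$ satisfies $\|\tilde y-\sigma_\delta y\|_\infty=o(1)\|z\|_2$. The functions $\nabla\varphi_j(\bar x(\cdot))$ and $\varphi_j''(\bar x(\cdot))$ are uniformly continuous. Therefore the first terms of $Q_{\alpha+\delta}(\sigma_\delta z)$ and $Q_\alpha(z)$ differ by $o(1)\|z\|_2^2$, and

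$$|\langle q_{\alpha+\delta},\sigma_\delta e\rangle-\langle q_\alpha,e\rangle|=o(1)\|e\|_2\qquad\text{for all }e\in L^2 .$$

For the second terms, apply this to $e=G(y,y)$ and note that $\|G(\tilde y,\tilde y)-\sigma_\delta e\|_2=o(1)\|z\|_2^2$. □

*Proof of Lemma 2.2.* Compose $f$ with the projection of $x$ onto a ball containing $\bar x(I)$ in its interior. The new map is globally Lipschitz in $x$. By (2.1), Picard iteration and Gronwall's lemma give a solution $x_h$ with $\|x_h-\bar x\|_\infty\le C\|z^{u_h}\|_2$. For small $h$ it stays in the ball and solves (1.1). Uniqueness also follows from Gronwall's lemma.

Put $e=x_h-\bar x$, $z=z^{u_h}$ and $y=\mathcal Yz$. By bounded convergence, $\|f_{xx}(\cdot,\bar x,u_h)-f_{xx}[\cdot]\|_2\to0$. Taylor's formula and (H)(iii) then give

$$e=\mathcal Y\big(z+F^{u_h}e+\tfrac12f_{xx}[\cdot](e,e)\big)+o(h^2)\qquad\text{in }\mathcal C(I,X).$$

In particular $e=y+O(h^2)$. Substituting this on the right,

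$$e=\mathcal Y\big(z+F^{u_h}y+\tfrac12f_{xx}[\cdot](y,y)\big)+o(h^2).$$

Insert both expansions into the second order Taylor formula for $\phi_\alpha$ at $\bar x(t_\alpha)$. Its remainder is uniform in $\alpha$, because $\bar x(I)$ is compact and the second derivatives are continuous. □
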